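# A Lindeberg condition in the CLT for the ordered eigenvalues of GβE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sums $\sum_k a_kx_k$ of the ordered eigenvalues of a Gaussian $\beta$-ensemble, for fixed $\beta>0$ and deterministic real weights. We show that such a sum is close to Gaussian in total variation whenever each $|a_k|$, multiplied by the level spacing at $k$, is small compared with the standard deviation. The weights need no regularity and may charge the edges. We also determine the variance up to constants. The condition is necessary for monotone weights. For general weights it is equivalent to the CLT together with asymptotic independence from every single gap. The proof combines the Helffer–Sjöstrand representation with an exact third-order Bochner identity for Dyson Brownian motion.

## 1. Introduction

### 1.1. Fluctuations of weighted sums of eigenvalues

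Fix $\beta>0$. The Gaussian $\beta$-ensemble (GβE) is the probability measure on $\Omega=\{x_1<\dots<x_N\}$ given by
$$
d\nu\propto e^{-\mathcal H(x)}dx,\qquad \mathcal H(x)=\frac{N\beta}{4}|x|^2-\beta\sum_{i<j}\log(x_j-x_i).
$$
Our subject is the family of random variables
$$
X_a=\sum_{k=1}^Na_k(x_k-\mathbb Ex_k),\qquad \sigma(a)^2=\operatorname{Var}X_a,\qquad a\in\mathbb R^N .
$$
A linear statistic $\sum f(x_k)$ treats each eigenvalue according to its position, whereas $X_a$ treats it according to its rank. The choice $a_k=f'(\gamma_k)$, with $\gamma_k$ the $k/N$ quantile of the semicircle law, gives the linearization of $\sum f(x_k)$.

Johansson [Jo] proved the central limit theorem (CLT) for smooth linear statistics and conjectured that a finite limiting variance suffices. For smooth Wigner matrices, [SW, LS] lowered the required regularity to $H^{1/2+\varepsilon}$ in the bulk. Zhang [Z1] proposed to reach the same class for GβE through the Helffer–Sjöstrand representation along Dyson Brownian motion (DBM). That argument contained an error. The revised paper [Z2] proves the result for $\beta\le2$ by another method and reports counterexamples for $\beta>4$. We ask the corresponding question for ranks: *for which weights is $X_a$ asymptotically Gaussian?*

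Special weights have been studied. A bounded number of bulk eigenvalues are jointly Gaussian in the limit, by [Gu] for $\beta=2$ and [BMP] for all $\beta$. The largest eigenvalue and a single gap are not. For circular unitary matrices, Soshnikov [So] proved a CLT for the empirical distribution of spacings. Tao [Ta] bounded variances of arbitrarily weighted sums of bulk GUE gaps, and Boursier [Bou] obtained decay of gap correlations for Riesz gases. Individual eigenvalues and gaps of $\beta$-ensembles are also the subject of [Jn, Ind], and we claim no novelty for estimates on a single eigenvalue or gap. We know of no earlier CLT for arbitrary weights, even at $\beta=2$.

Put $\hat k=\min(k,N+1-k)$, and let $d_k=N^{-2/3}\hat k^{-1/3}$ be the order of the level spacing at index $k$. Define
$$
\varepsilon(a)=\max_k\frac{d_k|a_k|}{\sigma(a)},\qquad r(a)=\max_k\big|\operatorname{Corr}(X_a,\,x_{k+1}-x_k)\big|,
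$$
and the dual of a discrete $H^{1/2}$ norm,
$$
\|a\|_*=\sup\Big\{\langle a,v\rangle:\ N|v|^2+\sum_{i<j}\frac{(v_j-v_i)^2}{(\gamma_j-\gamma_i)^2}\le1\Big\}.
$$

**Theorem 1.1.** *There is an absolute constant $c>0$, and for each $\beta>0$ a constant $C=C(\beta)$, such that for all $N\ge2$ and all nonzero $a\in\mathbb R^N$,*
$$
d_{\rm TV}\big(X_a/\sigma(a),\,\mathcal N(0,1)\big)\le C\min\{\varepsilon(a),r(a)\}^{c},\tag{1.1}
$$
$$
C^{-1}\|a\|_*\le\sigma(a)\le C\|a\|_* .\tag{1.2}
$$

The condition $\varepsilon(a)\to0$ says that moving one eigenvalue by one spacing has a negligible effect on $X_a$. By (1.2) it is a deterministic condition on the weights. It is sharp in the following sense.

**Theorem 1.2.** *Fix $\beta>0$, let $a=a^{(N)}\neq0$, and let $N\to\infty$. Write $\ell_k=(x_{k+1}-x_k)/\mathbb E(x_{k+1}-x_k)$. The following are equivalent.*

*(i) $\varepsilon(a)\to0$.*

*(ii) $r(a)\to0$.*

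*(iii) For every sequence $k=k_N$ and all real $s,t$, we have $\mathbb Ee^{isX_a/\sigma(a)+it\ell_k}-e^{-s^2/2}\,\mathbb Ee^{it\ell_k}\to0$.*

*If each $a^{(N)}$ is monotone in $k$, they are also equivalent to*

*(iv) $X_a/\sigma(a)$ converges in law to $\mathcal N(0,1)$.*

We do not know whether (iv) alone implies (i) for non-monotone weights. Our exponent $c$ is very small and has not been optimized.

**Corollary 1.3.** *The distance in (1.1) is at most*

*(a) $CN^{-c}$ for each of the $2^N$ signed sums $\sum\pm x_k$;*

*(b) $C(\log k_0)^{-c}$ if $a\ne0$ is nonnegative and $a_k=0$ whenever $\hat k<k_0$, where $k_0\geq2$.*

To prove Theorem 1.1 we split $X_a$ into a low-frequency part and a combination of gaps with small coefficients. The first part nearly saturates the Brascamp–Lieb inequality, which forces it to be nearly Gaussian. For the second we use the Helffer–Sjöstrand representation [HS, NS], first applied to eigenvalue gaps by Erdős and Yau [EY]. We borrow from [Z1] the idea of stopping this representation just after the microscopic time, but we use none of the estimates there. The spectral gap does not control the remainder at such short times. For functions of the gaps we control it by Lemma 2.3, an identity in which all singular terms cancel. This takes the place of the Hölder regularity theory in [EY], and it holds for $\beta<1$ and at the edges.

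### 1.2. Organization and notation of the paper

Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$. The exponent $c>0$ is absolute and may decrease from line to line. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the norm of $L^2(\nu)$.

Set $\omega=N\beta/2$ and $\mu=\mathbb Ex$. For a pair $e=(i,j)$ with $i<j$ and a vector $v$, put
$$
|e|=j-i,\qquad v_e=v_j-v_i,\qquad \ell_e(v)=\frac{v_e}{\mu_e},\qquad \delta_e(v)=\frac{v_e}{x_e},\qquad \ell_e=\ell_e(x).
$$
On $\ell$ and $\delta$, the subscript $k$ stands for $(k,k+1)$. Both $\ell_e(v)$ and $\delta_e(v)$ are convex combinations of their values on the gaps inside $e$. With $H=\nabla^2\mathcal H(x)$ and $A=\nabla^2\mathcal H(\mu)$,
$$
\langle v,Hv\rangle=\omega|v|^2+\beta\sum_e\delta_e(v)^2,\qquad \|v\|_A^2:=\langle v,Av\rangle=\omega|v|^2+\beta\sum_e\ell_e(v)^2 .
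$$
We also set $\rho(v)^2=\sum_k\ell_k(v)^2$. For a vector field $Z$ we write $\nabla^*Z=\langle\nabla\mathcal H,Z\rangle-\operatorname{div}Z$.

The Brascamp–Lieb inequality [BL] states that $\operatorname{Var}G\le\mathbb E\langle\nabla G,H^{-1}\nabla G\rangle$. By Cauchy–Schwarz it gives, for possibly random $h$ and $h_e$,
$$
\nabla G=h+\sum_eh_e\nabla\ell_e\quad\Longrightarrow\quad\operatorname{Var}G\le\mathbb E\Big[\frac{|h|^2}{\omega}+\frac1\beta\sum_e\ell_e^2h_e^2\Big].\tag{1.3}
$$
Lemma A.1 shows that $\mathbb E\ell_e^2\le2$. Hence, for deterministic $b_e$,
$$
\operatorname{Var}\sum_eb_e\ell_e\le\frac2\beta\sum_eb_e^2.\tag{1.4}
$$

We may assume that $N$ is large, depending on $\beta$. Indeed, for bounded $N$, both (1.2) and $\varepsilon(a)\asymp1$ follow from equivalence of norms. Moreover $X_a$ is then the sum of a multiple of the Gaussian variable $\sum x_k$ and an independent combination of gaps with standard deviation $O(r(a)\sigma(a))$. This gives (1.1).

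Section 2 establishes the covariance estimate for gaps, and Section 3 proves the main results. Appendix A shows that $\mu_{k+1}-\mu_k\asymp d_k$, which we use throughout. Appendix B constructs two test vector fields. The appendices do not depend on Sections 2 and 3.

### 1.3. AI use statement

This paper was written by an AI model and has not been refereed.

## 2. Helffer–Sjöstrand representation

### 2.1. Monotonicity and relaxation along Dyson Brownian motion

We normalize DBM as $dx=-\nabla\mathcal H\,dt+\sqrt2\,dB$, so the microscopic time at index $k$ is $d_k^2$. Its generator is $L=\Delta-\nabla\mathcal H\cdot\nabla$, and its semigroup $Q_t$ is associated with the Dirichlet form $\mathcal E(F,G)=\mathbb E\langle\nabla F,\nabla G\rangle$.

Symmetric polynomials are dense in $L^2(\nu)$, and $L$ acts on them without raising the degree. Thus $-L$ has an eigenbasis of symmetric polynomials. Its nonzero eigenvalues are at least $\omega$. For Lipschitz $F,G$, the representation reads
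$$
\mathbb E[(F-Q_tF)G]=\int_0^t\mathbb E\langle\nabla Q_sF,\nabla G\rangle\,ds.\tag{2.1}
$$

**Lemma 2.1.** *The semigroup preserves Lipschitz functions. Moreover:*

*(a) If $F$ is Lipschitz on $\mathbb R^N$ and nondecreasing in each coordinate, then $Q_tF$ is nondecreasing in each coordinate.*

*(b) If $a_1\le\dots\le a_N$, then $Q_tX_a$ is convex and $\partial_1Q_tX_a\le\dots\le\partial_NQ_tX_a$.*

*Proof.* For $h>0$, let $J(y)$ minimize $\mathcal H(x)+|x-y|^2/(2h)$. The map $J:\mathbb R^N\to\Omega$ is smooth, and $J'=(1+hH)^{-1}$ evaluated at $x=J(y)$. This is a symmetric contraction. Its entries are nonnegative, since the off-diagonal entries of $H$ are negative.

If $v$ is a nondecreasing vector and $v_k=v_{k+1}$, then
$$
(-Hv)_{k+1}-(-Hv)_k=\beta\sum_{j\ne k,k+1}(v_j-v_k)\Big[\frac1{(x_j-x_{k+1})^2}-\frac1{(x_j-x_k)^2}\Big]\ge0 .
$$
So $e^{-sH}$ preserves nondecreasing vectors, and hence so does $J'$. Differentiating $J+h\nabla\mathcal H(J)=y$ twice gives, for nondecreasing $a$ and any $v$,
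$$
\langle a,J''[v,v]\rangle=2h\beta\sum_e\delta_e(J'a)\,\delta_e(J'v)^2\ge0 .
$$

By the chain rule, composition with $(1-\theta)y+\theta J(y)$, for $0<\theta<1$, preserves Lipschitz bounds and the class in (a). It also preserves the class of convex functions whose gradient is everywhere a nondecreasing vector. Averaging over Gaussian translations preserves these properties too.

These two operations form the Euler scheme, with step $\theta h$, for the Langevin diffusion of the Moreau envelope $\mathcal H_h$, whose gradient is $(y-J(y))/h$. All the properties survive pointwise limits. Let $\theta\to0$ and then $h\to0$, so that $\mathcal H_h\uparrow\mathcal H$. For the second limit we use [ASZ, Theorem 1.5]: weak convergence of log-concave probability measures implies weak convergence of the transition probabilities of their Langevin diffusions. Second moments stay bounded, so Lipschitz test functions are allowed. ∎

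Define the averaged heat kernel
$$
U_{jk}(t)=\mathbb E\,\partial_jQ_tx_k=\mathcal E(x_j,Q_tx_k).
$$
It is symmetric and has row sums $e^{-\omega t}\le1$. By Lemma 2.1, its entries are nonnegative and it preserves monotone vectors. In particular $j\mapsto\sum_{k\le l}U_{jk}$ is nonincreasing, with total sum at most $l$. Applying this at both edges gives
$$
\sum_{k:\,\hat k\le l}U_{jk}(t)\le 2l/\hat j .\tag{2.2}
$$

**Lemma 2.2.** *Let $T\ge1$ and $t\le Td_k^2$, and let $R\ge1$ be an integer. Then $\sum_{|j-k|>R}U_{jk}(t)\lesssim TR^{-1/4}$.*

*Proof.* By symmetry it suffices to treat $j>k+R$, so assume $k+R<N$. Let $v$ be the indicator of $I=\{k,\dots,k+R\}$ and put $f=X_v$. Monotonicity gives
$$
R\sum_{j>k+R}U_{kj}\le\sum_{i\in I,\,j\notin I}U_{ij}\le\mathcal E(f,f-Q_tf)\le2\mathcal E(f,g),\qquad g=f-(1-tL)^{-1}f.
$$
The last step uses $1-e^{-s}\le2s/(1+s)$. With $Z$ the field of Lemma B.2 for $v$,
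$$
\mathcal E(g,g)+t^{-1}\|g\|_2^2=\mathcal E(f,g)=\mathbb E\langle v-Z,\nabla g\rangle+\mathbb E[g\nabla^*Z].
$$
Cauchy–Schwarz now yields $\mathcal E(f,g)\le\mathbb E|v-Z|^2+t\|\nabla^*Z\|_2^2\lesssim1+t\|v\|_A^2$.

There are $O(\min(n,R))$ pairs of length $n$ with exactly one end in $I$, and each has $\mu_e\gtrsim nd_k(R+n)^{-1/3}$. Also $\omega R\lesssim d_k^{-2}R^{2/3}$. Therefore
$$
d_k^2\|v\|_A^2\lesssim R^{2/3}+\sum_n\frac{\min(n,R)(R+n)^{2/3}}{n^2}\lesssim R^{2/3}\log(2R),
$$
and the claim follows. ∎

**Lemma 2.3 (Bochner identities).** *Let $u$ be a symmetric polynomial. Put $W=\nabla u$, $\delta_e=\delta_e(W)$, and $\delta_{ijk}=(\delta_{jk}-\delta_{ij})/(x_k-x_i)$ for $i<j<k$. Then*
$$
\mathbb E(Lu)^2=\mathbb E\Big[|\nabla^2u|^2+\omega|W|^2+\beta\sum_e\delta_e^2\Big],\tag{2.3}
$$
$$
\begin{aligned}\mathbb E|\nabla Lu|^2=\mathbb E\Big[&|\nabla^3u|^2+3\beta\sum_e|\nabla\delta_e|^2+3\beta^2\sum_{i<j<k}\delta_{ijk}^2\\&+3\omega|\nabla^2u|^2+3\omega\beta\sum_e\delta_e^2+\omega^2|W|^2\Big].\end{aligned}\tag{2.4}
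$$

*Proof.* By the symmetry of $u$, every integrand is a polynomial. Both sides are therefore analytic in $\beta>0$. So we may assume $\beta>4$, in which case no integration by parts below has a boundary term. Bochner's formula
$$
\mathbb E(Lf)^2=\mathbb E\big[|\nabla^2f|^2+\langle\nabla f,H\nabla f\rangle\big]
$$
then holds for every polynomial $f$, and gives (2.3).

Write $H=\omega+\beta\mathcal B$, where $(\mathcal Bv)_i=\sum_{j\ne i}(v_i-v_j)/(x_i-x_j)^2$. Set
$$
P=\sum_e\frac{\delta_e^2}{x_e^2},\qquad D=\sum_e|\nabla\delta_e|^2,\qquad\Theta=\sum_{i<j<k}\delta_{ijk}^2 .
$$
We claim that
$$
|\mathcal BW|^2=2P+2\Theta,\qquad \sum_e\delta_e^2\,L\log x_e=2(\beta-1)P-\omega\sum_e\delta_e^2-\beta\Theta.\tag{2.5}
$$
For the second formula, start from
$$
L\log(x_j-x_i)=\frac{2(\beta-1)}{(x_j-x_i)^2}-\omega-\beta\sum_{k\ne i,j}\frac1{(x_k-x_i)(x_k-x_j)} .
$$
In both formulas, group the terms involving three indices $i<j<k$. Put $p=x_j-x_i$, $q=x_k-x_j$, $s=\delta_{ij}$, $t=\delta_{jk}$, and $y=\delta_{ik}=(ps+qt)/(p+q)$. Then (2.5) follows from
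$$
-\frac{st}{pq}+\frac{sy}{p(p+q)}+\frac{ty}{q(p+q)}=\frac{(s-t)^2}{(p+q)^2}=\frac{s^2}{q(p+q)}+\frac{t^2}{p(p+q)}-\frac{y^2}{pq}.
$$

Now expand the square of $\nabla Lu=LW-HW$. Bochner's formula for each $W_i$ and the symmetry of $\nabla^2u$ give
$$
\mathbb E|LW|^2=\mathbb E\Big[|\nabla^3u|^2+\omega|\nabla^2u|^2+\beta\sum_e\frac{|\nabla(x_e\delta_e)|^2}{x_e^2}\Big].
$$
The last summand equals $|\nabla\delta_e|^2+2\delta_e^2/x_e^2+\langle\nabla(\delta_e^2),\nabla\log x_e\rangle$. Integrating by parts and using (2.5),
$$
\mathbb E|LW|^2=\mathbb E\Big[|\nabla^3u|^2+\omega|\nabla^2u|^2+\beta D+\beta(4-2\beta)P+\omega\beta\sum_e\delta_e^2+\beta^2\Theta\Big].
$$
Since $\langle\nabla(x_e\delta_e),\nabla(\delta_e/x_e)\rangle=|\nabla\delta_e|^2-2\delta_e^2/x_e^2$, the cross term is
$$
-2\mathbb E\langle LW,HW\rangle=\mathbb E\big[2\omega|\nabla^2u|^2+2\beta D-4\beta P\big].
$$
Finally $|HW|^2=\omega^2|W|^2+2\omega\beta\sum_e\delta_e^2+2\beta^2(P+\Theta)$. When the three expressions are added, the coefficients of $P$ cancel and (2.4) remains. ∎

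**Lemma 2.4 (Relaxation of gaps).** *Let $F=\sum_k\phi_k(\ell_k)$ be centered, with $|\phi_k'|\le b_k$. Suppose $d_k^2\asymp\tau$ for all indices in the sum. Then $\|Q_tF\|_2\lesssim(\tau/t)^{1/4}|b|$ for all $t>0$.*

*Proof.* For $t\le\tau$ this follows from (1.3). By splitting the sum and reflecting, we may assume that all indices satisfy $k\le N/2$.

Let $G=-Lu$ be a centered symmetric polynomial. In the notation of Lemma 2.3,
$$
|\mathbb E[FG]|=|\mathbb E\langle\nabla F,W\rangle|\le\mathbb E\sum_kb_k\ell_k|\delta_k|,\qquad \delta_k=\delta_{k+1,j}-(x_j-x_k)\delta_{k,k+1,j}.
$$
Average the last identity over $j=k+2,\dots,k+n+1$, where $n\le N/4$. By Appendix A, $\mathbb E[\ell_k^2(x_j-x_k)^2]\lesssim n^2\tau$. Cauchy–Schwarz, (2.3) and (2.4) give
$$
|\mathbb E[FG]|\lesssim|b|\big(n^{-1/2}\|G\|_2+(n\tau)^{1/2}\|\nabla G\|_2\big).
$$
This remains true for $n>N/4$, because the spectral gap gives $N^{-1/2}\|G\|_2\lesssim\tau^{1/2}\|\nabla G\|_2$. Now replace $G$ by $Q_tG$, use $\|\nabla Q_tG\|_2\le t^{-1/2}\|G\|_2$, and take $n=\lceil(t/\tau)^{1/2}\rceil$. The claim follows by duality. ∎

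### 2.2. Estimate on the covariance

Let $\alpha=1/288$. For a matrix $K$, let $K^{>R}$ have entries $K_{jk}\mathbf 1_{|j-k|>R}$.

**Proposition 2.5.** *For each integer $R\ge1$ there are times $t_k>0$ and a deterministic matrix $K$ with nonnegative entries, satisfying*
$$
\|K\|\lesssim R,\qquad\|K^{>R}\|\lesssim R^{-\alpha},\tag{2.6}
$$
*for which the following holds. Let $F_k=\phi_k(\ell_k)$ be centered, with $|\phi_k'|\le b_k$, and put $\bar F_k=Q_{t_k}F_k$. Then, for every Lipschitz $G$,*
$$
\Big\|\sum_k\bar F_k\Big\|_2\lesssim R^{-\alpha}|b|,\qquad \big|\mathbb E[(F_k-\bar F_k)G]\big|\le b_k\sum_jK_{jk}\,d_j\sup|\partial_jG|.\tag{2.7}
$$

*Proof.* Let $\mathcal D_p=\{k:2^p\le\hat k<2^{p+1}\}$ and $\tau_p=N^{-4/3}2^{-2p/3}$, so that $d_k^2\asymp\tau_p$ on $\mathcal D_p$. With $T=R^{1/72}$, define for $k\in\mathcal D_p$, $k<N$,
$$
t_k=T\tau_p,\qquad K_{jk}=\frac1{d_j(\mu_{k+1}-\mu_k)}\int_0^{t_k}(U_{jk}+U_{j,k+1})(t)\,dt.
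$$
The functions $b_k(x_k+x_{k+1})/(\mu_{k+1}-\mu_k)\pm F_k$ are nondecreasing in each coordinate. Lemma 2.1(a) and (2.1) therefore give the second bound in (2.7).

For the first, let $F^p$ and $b^p$ be the parts of $\sum F_k$ and $b$ indexed by $\mathcal D_p$. With $s=T(\tau_p+\tau_q)/2$, self-adjointness and Lemma 2.4 give
$$
\big|\mathbb E[Q_{T\tau_p}F^p\,Q_{T\tau_q}F^q]\big|=\big|\mathbb E[Q_sF^p\,Q_sF^q]\big|\lesssim T^{-1/2}2^{-|p-q|/6}|b^p||b^q|.
$$
Sum over $p$ and $q$, and note that $T^{-1/4}=R^{-\alpha}$.

It remains to prove (2.6). Consider the block $j\in\mathcal D_q$, $k\in\mathcal D_p$ of the matrix $U_{jk}+U_{j,k+1}$ at a time $t\le T\tau_p$, and put $n=|p-q|$. By the Schur test and (2.2), its norm is $O(2^{-n/2})$. By the Schur test and Lemma 2.2, its part with $|j-k|>R$ also has norm $O(T^{1/2}R^{-1/8})$.

The prefactor and the time integral contribute $O(T2^{n/3})$. So this block of $K$ has norm $O(T2^{-n/6})$, and this block of $K^{>R}$ has norm at most
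$$
CT2^{n/3}(2^{-n/2})^{3/4}(T^{1/2}R^{-1/8})^{1/4}\lesssim2^{-n/24}T^2R^{-1/32}=2^{-n/24}R^{-\alpha}.
$$
Both bounds are summable in $n$. ∎

**Corollary 2.6.** *If $\sigma(a)=1$ and $\phi,\psi$ are $1$-Lipschitz, then $|\operatorname{Cov}(\phi(\ell_k),\psi(X_a))|\lesssim\varepsilon(a)^c$. In particular $r(a)\lesssim\varepsilon(a)^c$.*

*Proof.* Lemma B.1 gives $\sum_jd_j^2a_j^2\lesssim1$. By Proposition 2.5, the covariance is bounded in absolute value by
$$
CR^{-\alpha}+\sum_jK_{jk}d_j|a_j|\lesssim R^{-\alpha}+R^2\varepsilon(a).
$$
Take $R=\lceil\varepsilon(a)^{-1/3}\rceil$. The last assertion uses $\operatorname{Var}\ell_k\gtrsim1$, which also follows from Lemma B.1. ∎

## 3. CLT for weighted sums

### 3.1. Frequency decomposition

We separate frequencies by a penalized regression of $X_a$ on the gaps.

**Lemma 3.1.** *Let $\sigma(a)=1$ and $M\ge1$. There is a decomposition*
$$
X_a=X_{a'}+F,\qquad F=\sum_kb_k(\ell_k-1),
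$$
*with $\mathbb E[X_{a'}F]\ge0$, and hence $\sigma(a')\le1$ and $\|F\|_2\le1$. With $w=\mathbb E[X_{a'}x]$, it satisfies*
$$
\rho(w)\le M^{-1/2},\qquad|b|\le M^{1/2},\qquad|b|_\infty\lesssim M^{3/2}r(a)^c.
$$

*Proof.* Let $b$ minimize $\operatorname{Var}(X_a-\sum b_k\ell_k)+|b|^2/M$. The minimum is at most $1$, so $|b|^2\le M$. The first-order condition is $b_k=M\ell_k(w)$. It gives $\mathbb E[X_{a'}F]=|b|^2/M$ and $\rho(w)=|b|/M$.

The same condition reads $(M^{-1}+\Gamma)b=y$, where $\Gamma_{jk}=\operatorname{Cov}(\ell_j,\ell_k)$ and $y_k=\operatorname{Cov}(X_a,\ell_k)$. Note that $|y|_\infty\le r(a)$. We localize this equation in the manner of Combes and Thomas [CT].

Fix $l$, and let $\theta$ be the diagonal matrix with entries $(1-|j-l|/R^3)_+$. By (2.7) and (1.4), $\Gamma$ is the sum of a matrix of norm $O(R^{-\alpha})$ and a matrix with entries $O(K_{jk}+K_{j+1,k})$. For $|j-k|\le R+1$ we have $|\theta_j-\theta_k|\lesssim R^{-2}$. So (2.6) gives $\|[\Gamma,\theta]\|\lesssim R^{-\alpha}$. Since $\Gamma$ is positive semidefinite,
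$$
|b_l|\le|\theta b|\le M\big|\theta y+[\Gamma,\theta]b\big|\lesssim M\big(R^{3/2}r(a)+R^{-\alpha}M^{1/2}\big).
$$
Take $R=\lceil r(a)^{-1/2}\rceil$. If $r(a)=0$, then $b=0$. ∎

### 3.2. Proof of the main theorem

The two parts of the decomposition are handled by the following propositions, proved in §3.3 and §3.4.

**Proposition 3.2.** *Let $\sigma(a')\le1$ and $w=\mathbb E[X_{a'}x]$, and let $Z$ be the field of Lemma B.2 for $w$. Then $\|w\|_A\lesssim1$ and*
$$
\|X_{a'}-\nabla^*Z\|_2+\sigma(a'-Aw)\lesssim\rho(w)^{1/4}.
$$

**Proposition 3.3.** *Let $F=\sum b_k(\ell_k-1)$, where $|b|^2\le M$ and $|b|_\infty\le\eta\le1\le M$. Then, for real $s$,*
$$
\big|\mathbb Ee^{isF}-e^{-s^2\mathbb EF^2/2}\big|\lesssim M(1+|s|)^3\eta^c .
$$

*Proof of Theorem 1.1.* We begin with the variance. Lemma B.2 gives $\sigma(Av)\lesssim\|v\|_A$, and also
$$
\langle a,v\rangle=\mathbb E[X_a\nabla^*Z]+O(\sigma(a)\rho(v))\lesssim\sigma(a)\|v\|_A .
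$$
Hence $\sigma(a)^2\asymp\langle a,A^{-1}a\rangle$. Since $\mu_e\asymp\gamma_e$ by Lemma A.2, this is (1.2).

By Corollary 2.6, it suffices to prove (1.1) with $r=r(a)$ on the right side. We may assume $\sigma(a)=1$ and that $r$ is small. If $r=0$, then $a$ is constant and $X_a$ is Gaussian, so let $r>0$.

Apply Lemma 3.1 and write $X'=X_{a'}$. Fix $s>0$ and set $h(t)=\mathbb Ee^{i(tX'+sF)}$ for $0\le t\le s$. Proposition 3.2 and integration by parts give
$$
h'(t)=-\mathbb E\big[\langle ta'+s(a-a'),Z\rangle\,e^{i(tX'+sF)}\big]+O(M^{-1/8}).
$$
By (B.2) we may replace $Z$ by $w$, which gives
$$
h'(t)=-\big(t\,\mathbb EX'^2+s\,\mathbb E[X'F]\big)h(t)+O\big((1+s)M^{-1/8}\big).
$$
The expression in parentheses is nonnegative, so solving this equation does not amplify the error. Evaluate $h(0)$ by Proposition 3.3, and take $M=r^{-c'}$ with a small absolute $c'>0$. We obtain
$$
\big|\mathbb Ee^{isX_a}-e^{-s^2/2}\big|\lesssim(1+|s|)^3r^c .
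$$

By Prékopa's theorem the density $p$ of $X_a$ is log-concave. It has variance one, so it is bounded by an absolute constant. Being unimodal, it satisfies $|\mathbb Ee^{isX_a}|\lesssim1/|s|$. Let $p_0$ be the standard Gaussian density. For $S,Y\ge1$, Plancherel's identity and Chebyshev's inequality give
$$
\int(p-p_0)^2\lesssim S^7r^{2c}+S^{-1},\qquad\int|p-p_0|\lesssim\Big(Y\int(p-p_0)^2\Big)^{1/2}+Y^{-2}.
$$
Choosing $S$ and then $Y$ as small negative powers of $r$ proves (1.1). ∎

*Proof of Corollary 1.3.* In (a), Lemma B.1 gives $\sigma(a)^2\gtrsim\sum d_k^2\gtrsim N^{-1}$. Hence $\varepsilon(a)\lesssim N^{-1/6}$.

In (b), choose $k$ maximizing $d_ka_k$, and put $v_j=\log_+(\hat k/(1+|j-k|))$. Then $|v|^2\lesssim\hat k$, so $\omega|v|^2\lesssim d_k^{-2}$. Pairs with both ends within $2\hat k$ of $k$ have $\mu_e\gtrsim d_k|e|$. Their contribution to $\|v\|_A^2$ is at most
$$
Cd_k^{-2}\sum_{p\le\hat k}\sum_{q>p}\frac{\log^2(q/p)}{(q-p)^2}\lesssim d_k^{-2}\log\hat k .
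$$
Any other pair with $v_e\neq0$ has $|e|\ge\hat k$ and $\mu_e\gtrsim(|e|/N)^{2/3}$. Together these contribute $O(|v|^2N^{4/3}\hat k^{-1/3})=O(d_k^{-2})$. Thus
$$
\sigma(a)\gtrsim\langle a,v\rangle/\|v\|_A\gtrsim d_ka_k(\log\hat k)^{1/2},
$$
and $\varepsilon(a)\lesssim(\log k_0)^{-1/2}$. ∎

### 3.3. Low frequencies

*Proof of Proposition 3.2.* By (B.1), $\|w\|_A^2=\mathbb E[X_{a'}X_{Aw}]\lesssim\|w\|_A$. So $\rho:=\rho(w)\lesssim\|w\|_A\lesssim1$. Using (B.1) again, both $\|\nabla^*Z\|_2^2$ and $\sigma(Aw)^2$ are at most $\|w\|_A^2+C\sqrt\rho$. By (B.2),
$$
\mathbb E[X_{a'}\nabla^*Z]=\mathbb E\langle a',Z\rangle=\sigma(a')^2+O(\rho).
$$
Expanding the two squares gives
$$
\|X_{a'}-\nabla^*Z\|_2^2\le\|w\|_A^2-\sigma(a')^2+C\sqrt\rho,\qquad \sigma(a'-Aw)^2\le\sigma(a')^2-\|w\|_A^2+C\sqrt\rho .
$$
Add these inequalities. ∎

### 3.4. High frequencies

*Proof of Proposition 3.3.* We use Stein's method in the form given by Bolthausen [Bol]. Split the gap indices into consecutive blocks $I$ of length $R+1$, the last possibly shorter. Let $I^+$ be the union of $I$ and its neighbors. Write $F_I$ and $\bar F_I$ for the sums over $I$ of $F_k=b_k(\ell_k-1)$ and of $\bar F_k$, and $b_I$ for the restriction of $b$.

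Let $\psi$ satisfy $|\psi'|,|\psi''|\le S$. Put $G_I=\psi(F-F_{I^+})$ and $Y=\sum_IF_IF_{I^+}$. Taylor's formula and the moment bounds of Lemma A.1 give
$$
\mathbb E[F\psi(F)]=\sum_I\mathbb E[F_IG_I]+\mathbb E[Y\psi'(F)]+O\Big(S\sum_I\Big(\sum_{k\in I^+}|b_k|\Big)^3\Big).
$$
The error is $O(SMR^2\eta)$. Since $\nabla Y=2\sum_I\sum_{k\in I}b_kF_{I^+}\nabla\ell_k$, inequality (1.3) gives $\operatorname{Var}Y\lesssim MR^2\eta^2$.

Next write
$$
\sum_I\mathbb E[F_IG_I]=\sum_I\mathbb E[(F_I-\bar F_I)G_I]+\mathbb E\Big[\psi(F)\sum_I\bar F_I\Big]-\sum_I\mathbb E\big[\bar F_I(\psi(F)-G_I)\big].
$$
For $k\in I$, the derivative $\partial_jG_I$ vanishes unless $|j-k|>R$. It always satisfies $d_j|\partial_jG_I|\lesssim S(|b_{j-1}|+|b_j|)$, where $b_0=b_N=0$. By (2.7), the first term is therefore $O(SM\|K^{>R}\|)$. By (2.7) and (1.4), the second is $O(SMR^{-\alpha})$ and the third is $O(SR^{-\alpha}\sum_I|b_I||b_{I^+}|)$. So all three are $O(SMR^{-\alpha})$.

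Taking $R=\lceil\eta^{-1/3}\rceil$, we conclude that
$$
\mathbb E[F\psi(F)]=\mathbb EY\;\mathbb E\psi'(F)+O(SM\eta^c).
$$
The choice $\psi(y)=y$ shows that $\mathbb EY=\mathbb EF^2+O(M\eta^c)$. The choice $\psi(y)=e^{isy}$ then shows that $\varphi(s)=\mathbb Ee^{isF}$ solves
$$
\varphi'(s)=-s\,\mathbb EF^2\,\varphi(s)+O\big(M(1+|s|)^2\eta^c\big).
$$
Integrating from $0$ finishes the proof. ∎

### 3.5. Necessity

*Proof of Theorem 1.2.* Normalize $\sigma(a)=1$. By Corollary 2.6 and Theorem 1.1, (i) implies (iii). The variables $X_a$ and $\ell_k$ have bounded fourth moments by log-concavity, and $\operatorname{Var}\ell_k\gtrsim1$. So (iii), applied to an index attaining $r(a)$, implies (ii).

*(ii) implies (i).* Use Lemma 3.1 to write $a=(a-a')+(a'-Aw)+Aw$. We have $d_k|a_k-a_k'|\lesssim|b|_\infty$. Lemma B.1 and Proposition 3.2 give $d_k|(a'-Aw)_k|\lesssim M^{-1/8}$. By (A.1),
$$
d_k|(Aw)_k|\lesssim d_k\omega|w_k|+\sum_{e\text{ with endpoint }k}|e|^{-2/3}|\ell_e(w)|\lesssim N^{-1/6}+M^{-1/6}.
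$$
Here we used $|\ell_e(w)|\le\rho(w)\le M^{-1/2}$ for $|e|\le M$, and Cauchy–Schwarz with $\|w\|_A\lesssim1$ for the other terms. Let $N\to\infty$ and then $M\to\infty$.

*(iv) implies (ii) for monotone weights.* The converse is contained in (iii). The idea is that a convex statistic is skewed to the right; compare [PV] in Gaussian space. We measure the skew by a change of variables in the Laplace transform.

Changing the sign of $a$ if necessary, assume it is nondecreasing. Let $u=\int_0^\infty Q_tX_a\,dt$, so that $-Lu=X_a$. This function is smooth in $\Omega$ by elliptic regularity. By Lemma 2.1(b) it is convex, and $\delta_e=\delta_e(\nabla u)\ge0$. Expanding $u$ in the polynomial eigenbasis extends (2.3) to $u$:
$$
\mathbb E\Big[|\nabla^2u|^2+\omega|\nabla u|^2+\beta\sum_e\delta_e^2\Big]=1.\tag{3.1}
$$

The map $\Phi(x)=x+\nabla u(x)$ is injective and sends $\Omega$ into $\Omega$. Changing variables and applying Jensen's inequality,
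$$
\log\mathbb Ee^{X_a}\ge\mathbb E\big[X_a\circ\Phi-\mathcal H\circ\Phi+\mathcal H+\log\det(1+\nabla^2u)\big].
$$
Here $\mathbb E[X_a\circ\Phi]=\mathbb E\langle a,\nabla u\rangle=1$. Write $\log(1+y)=y-y^2/2+\psi(y)$, so that $\psi(y)\gtrsim\min(y^2,y^3)$ for $y\ge0$. Among the remaining terms, those linear in $u$ add up to $Lu$, which has mean zero. The quadratic ones have mean $-1/2$ by (3.1). Hence
$$
\log\mathbb Ee^{X_a}\ge\frac12+\beta\sum_e\mathbb E\psi(\delta_e).\tag{3.2}
$$

Assume (iv). The function $y\mapsto\log\nu(X_a>y)$ is concave and converges to its Gaussian counterpart. So for large $N$ its slope is below $-2$ beyond a fixed point. This gives uniform integrability, and $\mathbb Ee^{X_a}\to e^{1/2}$. By (3.2), $\max_k\|\delta_k\|_2\to0$. Finally $\operatorname{Cov}(X_a,\ell_k)=\mathbb E[\ell_k\delta_k]$, which proves (ii). ∎

## Appendix A. Gap estimates

Let $n_0=\lceil3/\beta\rceil$.

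**Lemma A.1.** *Each positive moment of $\ell_e$ is bounded uniformly in $e$ and $N$. Moreover*
$$
\operatorname{Var}\ell_e\le\frac1{1+\beta|e|},\qquad\mathbb E\ell_e^{-1-\beta/2}\lesssim1,\qquad \mathbb E\ell_e^{-2}\le1+\frac C{|e|}\ \text{ if }|e|\ge n_0 .
$$

*Proof.* Let $e=(i,j)$. For $i<k<j$ we have $\delta_e(v)^2\le\delta_{ik}(v)^2+\delta_{kj}(v)^2$. Thus $\langle v,Hv\rangle\ge\beta|e|\delta_e(v)^2$, so $\mathcal H+\beta|e|\log x_e$ is convex.

By Prékopa's theorem, the density of $\ell_e$ is a log-concave function times the Gamma density of shape $1+\beta|e|$ and mean one. The two densities have equal mass and equal mean. Unless they coincide, their difference therefore has sign pattern $-,+,-$. Subtracting from a convex function its secant through the two crossing points shows that its expectation is at least as large under the Gamma law. All the claims now follow from Gamma moments. ∎

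**Lemma A.2.** *Uniformly in $k<N$, we have $\mu_{k+1}-\mu_k\asymp d_k$. Consequently*
$$
|\mu_j-\mu_k|\gtrsim d_k|j-k|^{2/3},\qquad\omega+\sum_{j\ne k}(\mu_j-\mu_k)^{-2}\lesssim d_k^{-2}.\tag{A.1}
$$

*Proof.* The consequences follow from $d_j\ge d_k(1+|j-k|)^{-1/3}$. For the main claim we prove a local law for the deterministic configuration $\mu$.

Put $\kappa_e=\mathbb E\ell_e^{-1}-1=\mathbb E[(\ell_e-1)^2/\ell_e]$. Hölder's inequality, Lemma A.1 and the equivalence of moments of log-concave variables give $0\le\kappa_e\lesssim\operatorname{Var}\ell_e$. The identity $\mathbb E\nabla\mathcal H=0$ reads
$$
\frac N2\mu_k=\sum_{j\ne k}\frac{1+\kappa_{jk}}{\mu_k-\mu_j}.
$$
Let $\eta=\operatorname{Im}z>0$ and $S=\sum_k(\mu_k-z)^{-1}$. Dividing by $\mu_k-z$ and summing over $k$,
$$
S^2+NzS+N^2=\sum_k\frac1{(\mu_k-z)^2}-2\sum_{j<k}\frac{\kappa_{jk}}{(\mu_j-z)(\mu_k-z)}.\tag{A.2}
$$

For $p\in\mathbb Z$, the set $V_p=\{j:2^p\le|\mu_j-z|<2^{p+1}\}$ is a union of at most two intervals of indices. Denote its size by $N_p$. For $p\le q$, the sum of $\kappa_e$ over pairs joining $V_p$ to $V_q$ is $O(N_p^{2/3}N_q^{1/3})$. For $p<q$, this follows from $\kappa_e\lesssim1/|e|$ and $(i+j-1)^{-1}\le i^{-1/3}j^{-2/3}$. For $p=q$, the covariance matrix of these $\ell_e$ has rank at most $N_p$ and bounded norm by (1.4), so its trace is $O(N_p)$.

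The right side of (A.2) is therefore bounded by
$$
C\sum_{p\le q}2^{-(q-p)/3}(4^{-p}N_p)^{2/3}(4^{-q}N_q)^{1/3}\lesssim\sum_p4^{-p}N_p\lesssim\frac{\operatorname{Im}S}\eta .
$$
Let $\rho_{\rm sc}$ be the semicircle law and $m_{\rm sc}$ its Stieltjes transform. Factoring the left side of (A.2),
$$
|S-Nm_{\rm sc}|\,|S+Nm_{\rm sc}+Nz|\le C_0\operatorname{Im}S/\eta.\tag{A.3}
$$
The second factor is at least $\operatorname{Im}S$. So $|S-Nm_{\rm sc}|\le C_0/\eta$ on the whole upper half-plane.

We next exclude outliers. Suppose $\mu_1=-2-\theta$ with $\theta>0$, and take $z=\mu_1+i\eta$ with $\eta=2C_0/(N\sqrt\theta)$. The second factor in (A.3) is then at least $N|z^2-4|^{1/2}-C_0/\eta\ge3C_0/\eta$. Hence
$$
1/\eta\le\operatorname{Im}S\le\tfrac32N\operatorname{Im}m_{\rm sc}\lesssim N\eta/\sqrt\theta,
$$
which gives $\theta\lesssim N^{-2/3}$.

A fixed bump function $f$, rescaled to length $h$, has an almost analytic extension with $|\bar\partial\tilde f|\lesssim|\operatorname{Im}z|/h^2$, supported on a set of area $O(h^2)$. The Cauchy–Pompeiu formula then gives $\sum f(\mu_j)=N\int f\,d\rho_{\rm sc}+O(1)$. Let $\#J$ count the $\mu_j$ in an interval $J$, and let $2J$ be the concentric interval of twice the length. It follows that
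$$
\#J\le N\rho_{\rm sc}(2J)+C,\qquad N\rho_{\rm sc}(J)\le\#(2J)+C.\tag{A.4}
$$

By symmetry assume $k\le N/2$, so that $\mu_k\le0$. Apply (A.4) to intervals centered at $-2$. This gives $|\mu_k+2|\lesssim(k/N)^{2/3}$, and also $\mu_k+2\gtrsim(k/N)^{2/3}$ once $k\ge C$. The first bound proves $\mu_{k+1}-\mu_k\lesssim d_k$ for bounded $k$. For larger $k$, the density of $N\rho_{\rm sc}$ is $\gtrsim1/d_k$ on $[\mu_k,1]$, and (A.4) proves the same bound.

By (A.4) again, $[\mu_k,\mu_k+d_k]$ contains $O(1)$ points. So one of the $O(1)$ gaps starting from index $k$ has mean $\gtrsim d_k$. It remains to show that adjacent gaps $g=x_{k+1}-x_k$ and $g'$ have comparable means. Integration by parts gives $\mathbb E[g(\partial_{k+1}\mathcal H-\partial_k\mathcal H)]=2$, that is,
$$
\mathbb E\Big[\omega g^2+\beta\sum_{j\ne k,k+1}\frac{g^2}{(x_j-x_k)(x_j-x_{k+1})}\Big]=2+2\beta.
$$
Every summand is positive, and one of them is $g^2/(g'(g+g'))\ge g/g'-1$. Hence
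$$
\mathbb Eg\lesssim(\mathbb E\sqrt g)^2\le\mathbb E[g/g']\,\mathbb Eg'\lesssim\mathbb Eg'.\qquad∎
$$

## Appendix B. Elementary estimates

**Lemma B.1.** *For every $a$, we have $\sum_kd_k^2a_k^2\lesssim\sigma(a)^2$.*

*Proof.* By Lemma A.1 there is $y_0=y_0(\beta)>0$ with $\nu(\ell_k<2y_0)\le1/4$ for all $k$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $0$ below $y_0$ and to $1$ above $2y_0$. Put
$$
Z_k=d_k^2a_k\chi(\ell_{k-1})\chi(\ell_k),
$$
omitting the undefined factors at the two ends. Write $\Lambda=\sum d_k^2a_k^2$.

Since $Z_k$ vanishes when $x_k$ is near a neighbor, we may integrate by parts:
$$
\mathbb E[X_a\nabla^*Z]=\mathbb E\langle a,Z\rangle\ge\Lambda/2,\qquad \|\nabla^*Z\|_2^2=\mathbb E\Big[\sum_{j,k}\partial_jZ_k\,\partial_kZ_j+\langle Z,HZ\rangle\Big].
$$
Here $|\partial_jZ_k|\lesssim d_k|a_k|\mathbf 1_{|j-k|\le1}$, and
$$
\langle Z,HZ\rangle\le\sum_kZ_k^2\Big(\omega+2\beta\sum_{j\neq k}(x_j-x_k)^{-2}\Big).
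$$
For $|j-k|<n_0$, use $|x_j-x_k|\gtrsim d_k$ on the support of $Z_k$. For the other $j$, use Lemma A.1 and (A.1). We get $\|\nabla^*Z\|_2^2\lesssim\Lambda$, and Cauchy–Schwarz completes the proof. ∎

**Lemma B.2.** *For each $v\in\mathbb R^N$ there is a vector field $Z$ on $\Omega$ with*
$$
|Z_k-v_k|\le\xi_k:=\sum_{|j-k|\le2n_0}|v_{j+1}-v_j|,
$$
*such that $\mathbb E[G\nabla^*Z]=\mathbb E\langle\nabla G,Z\rangle$ for all Lipschitz $G$. It satisfies*
$$
\max\big\{\|\nabla^*Z\|_2,\ \sigma(Av)\big\}\le\|v\|_A+C\sqrt{\rho(v)\|v\|_A}\lesssim\|v\|_A,\tag{B.1}
$$
*and, at every point of $\Omega$ and for every $a$,*
$$
|\langle a,Z-v\rangle|\lesssim\sigma(a)\rho(v).\tag{B.2}
$$

*Proof.* Choose indices $1=p_0<p_1<\dots<p_m=N$ whose successive differences lie between $n_0$ and $2n_0$. For each block $B=(p,q)$ of two successive chosen indices, set
$$
Z_k=v_p+\delta_B(v)(x_k-x_p),\qquad p\le k\le q.
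$$
The bound on $Z-v$ is immediate. We have $\sum\xi_k^2/d_k^2\lesssim\rho(v)^2$, so Lemma B.1 gives (B.2).

Take as coordinates the $x_{p_l}$ and the relative positions of the other particles within their blocks. In these coordinates $Z$ is a constant field, and the density is proportional to $e^{-\mathcal H}\prod_Bx_B^{|B|-1}$. Along each line in direction $Z$, this density vanishes at finite endpoints to order at least $\beta n_0\ge3$. This justifies the stated integration by parts. A second integration by parts gives
$$
\|\nabla^*Z\|_2^2=\mathbb E\Big[\omega|Z|^2+\beta\sum_e\delta_e(Z)^2+\sum_B(|B|-1)\delta_B(v)^2\Big].
$$

For a gap $k$ inside $B$ we have $\delta_k(Z)=\ell_B(v)/\ell_B$. So $\mathbb E\sum_k\delta_k(Z)^2\lesssim\rho(v)^2$ by Lemma A.1. For $n\ge n_0$, the block sum and the pairs with $|e|<n$ therefore contribute $O(n^2\rho(v)^2)$. For $e=(i,j)$ with $|e|\ge n$,
$$
\mathbb E\delta_e(Z)^2\le\Big(1+\frac Cn\Big)\Big(|\ell_e(v)|+\frac{\xi_i+\xi_j}{\mu_e}\Big)^2 .
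$$
By (A.1), $\omega|\xi|^2+\sum_e(\xi_i+\xi_j)^2/\mu_e^2\lesssim\rho(v)^2$. The triangle inequality yields
$$
\|\nabla^*Z\|_2\le(1+C/n)\|v\|_A+Cn\rho(v).
$$

The same bound holds for $\sigma(Av)$. Indeed, (1.3) gives $\sigma(Av)^2\le\omega|v|^2+\beta\sum_e\ell_e(v)^2\,\mathbb E\ell_e^2$, and we split the sum at $|e|=n$ as before. Optimizing over $n\ge n_0$ and using $\rho(v)\lesssim\|v\|_A$ proves (B.1). ∎
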